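# A Sub-Logarithmic Workload Threshold for Judge-Aware Ranking with Growing Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Judge-aware ranking compares $N$ models through a Bradley–Terry–Luce likelihood in which each of $K$ judges has an unknown discrimination. Every new judge brings a new nuisance parameter, so we ask how many comparisons each judge must make as the panel grows. If every judge compares every pair $m$ times and $N\ge3$ is fixed, the threshold is $m\asymp(\log K/\log\log K)^{2/N}$. Above it, we construct an estimator that attains the Cramér–Rao bound for all but a vanishing fraction of score vectors. Below it, no estimator attains the parametric rate on more than a vanishing fraction. The cause is arithmetic. Rational score ratios are identified once $m$ reaches their denominator, while almost all other score vectors are not identified for any $m$.

## 1 Introduction

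Leaderboards for large language models are often built from pairwise verdicts by judges of unequal reliability. Xu, Tan, Wu and Zhou (2026) let judge $k$ prefer model $i$ to model $j$ with probability $\sigma(\gamma_k(s_i-s_j))$, where $\sigma$ is the logistic function. They prove that the maximum likelihood estimator (MLE) is asymptotically normal when the number of comparisons $T$ grows and the panel stays fixed.

Their experiments point to a different regime. In their Appendix F.2, additional judges hurt at small budgets and help at large ones, and the authors suggest taking $K$ proportional to $T$. This raises a question that fixed-panel theory cannot answer: *how thinly can a budget be spread over judges before the scores lose their usual accuracy?*

This is an incidental parameter problem. General bias corrections require each judge's workload to grow as a power of $K$. Estimators with exponentially small bias require it to grow as $\log K$.

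In this paper, we show that a **sub-logarithmic workload** suffices, and we find its exact order:
$$
m_*(K)=\left(\frac{\log K}{\log\log K}\right)^{2/N}.
$$

The exponent comes from the complex periodicity of the logistic function. Suppose that $q$ times the normalized score vector is nearly integral. Then adding $2\pi i q$ to a judge's discrimination has the same effect as a small imaginary change of the scores. A real change in the population of judges can imitate this effect once $\log K\gg mq\log 2q$. Dirichlet's approximation theorem supplies a suitable $q$ of order $m^{(N-2)/2}$, which gives the balance $\log K\asymp m^{N/2}\log m$. Our estimator shows that for most scores no obstruction occurs earlier.

We make three contributions: (1) we show that the identified set of almost every score vector has diameter $\exp(-m^{N-1+o(1)})$; (2) we construct an efficient estimator, with valid Wald intervals, for $m\gg m_*$; and (3) we prove a matching impossibility theorem for $m\ll m_*$.

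Section 2 discusses earlier work. Section 3 gives the model, the estimator and the theorems, and Section 4 discusses their limits. The proofs are in Appendix A.

## 2 Related Work

### 2.1 Ranking with Heterogeneous Judges

The model also appears as the heterogeneous BTL model of Jin et al. (2020), who analyze alternating gradient descent. Xu et al. (2026) develop likelihood inference for it. Yu et al. (2026) add low-rank disagreement, again with a fixed panel.

The closest question to ours is that of Aiyer and Shao (2026), who rank by average utility when users have unrelated utilities. They show that $\Theta(\log(1/\varepsilon))$ repetitions per user and task are necessary and sufficient at accuracy $\varepsilon$. At accuracy $T^{-1/2}$ this is a logarithmic workload. In the judge-aware model all utilities are proportional, and we use that structure to go below it.

### 2.2 Incidental Parameters

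With $K$ nuisance parameters and $m$ observations for each, the joint MLE generally has bias of order $1/m$ (Neyman and Scott, 1948; Hahn and Newey, 2004). Waterman and Lindsay (1996) reduce this bias by projecting the score. Bonhomme, Jochmans and Weidner (2024) combine orthogonality of any fixed order $n$ with sample splitting, which permits $K=o(m^n)$.

Our estimator uses their principle. The new step is that the order can be taken as large as $o(m^{N/2})$, far more than the number of observations per judge, at no asymptotic cost in variance. We also use U-statistics (Hoeffding, 1948, 1963) and Le Cam's discretized one-step method (van der Vaart, 1998, §5.7). Our lower bound belongs to the family of arguments that build priors from polynomial approximation (Lepski et al., 1999).

### 2.3 Item Response Models and Exponential Curves

With judges as examinees and pairs as items, the model is a constrained two-parameter logistic model. Haberman (2005) shows that such models have identification problems when the ability distribution is unrestricted. Verhelst and Glas (1995) use integer discriminations to make conditional inference possible. These works anticipate the qualitative part of Theorem 3.2. The exponent $N-1$ in that theorem is the one found in Bernstein–Walsh inequalities on exponential curves (Coman and Poletsky, 2010; Kadyrov and Lawrence, 2014). The threshold for efficient estimation has the different exponent $N/2$.

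## 3 Model and Method

### 3.1 Problem Setup and Identifiability

There are $N\ge3$ models and $M=\binom N2$ pairs $e=(i,j)$ with $i<j$. Scores matter only up to location and scale, which we fix as follows.

**Assumption 3.1 (Normalization and bounded discrimination).** We have $s_1=1$, $s_N=0$ and $\beta=(s_2,\dots,s_{N-1})\in[0,1]^d$, where $d=N-2$. The discriminations $\gamma_1,\dots,\gamma_K$ are arbitrary points of $\Gamma=[\gamma_-,\gamma_+]$, where $0<\gamma_-<\gamma_+$.

Thus $\beta$ gives the position of each model between the worst and the best. The vector of score differences is $\Delta(\beta)=\Delta_0+A\beta\in\mathbb R^M$, where $\Delta_0$ and $A$ have integer entries.

Each judge compares each pair $m$ times, independently, so $T=KMm$. The win counts $x\in\{0,\dots,m\}^M$ of judge $k$ have law $L(\gamma_k\Delta(\beta))$, where
$$
L_x(\eta)=\prod_e\binom m{x_e}\frac{e^{\langle x,\eta\rangle}}{\Phi(\eta)},\qquad \Phi(\eta)=\prod_e(1+e^{\eta_e})^m .
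$$

If discriminations are drawn from a distribution $G$ on $\Gamma$, an infinite panel reveals
$$
P_{\beta,G}=\int L(\gamma\Delta(\beta))\,dG(\gamma).
$$
The identified set $\Theta_m(\beta,G)$ consists of the $\beta'\in[0,1]^d$ such that $P_{\beta',G'}=P_{\beta,G}$ for some distribution $G'$ on $\Gamma$.

**Theorem 3.2 (Identifiability).**

1. If $q\beta\in\mathbb Z^d$ for an integer $1\le q\le m$, then $\Theta_m(\beta,G)=\{\beta\}$.
2. Let $G$ have a density bounded away from zero on $\Gamma$. For almost every $\beta$, the set $\Theta_m(\beta,G)$ contains a neighborhood of $\beta$ for every $m$, and
$$
\operatorname{diam}\Theta_m(\beta,G)=\exp\big(-m^{N-1+o(1)}\big)\qquad(m\to\infty).
$$

Taking $K$ proportional to $T$ with equal workloads keeps $m$ bounded, so typical score gaps are then not identified. The order of the models is still identified, because a pooled win rate exceeds $1/2$ exactly when $s_i>s_j$.

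### 3.2 Estimation

For a discrimination $g$ and a score vector $b$, write $\Delta=\Delta(b)$ and
$$
\Sigma=\operatorname{diag}\big(\sigma'(g\Delta_e)\big),\qquad
S=g\Big(A-\Delta\frac{\Delta^\top\Sigma A}{\Delta^\top\Sigma\Delta}\Big),\qquad
I(g,b)=S^\top\Sigma S .
$$
Then $S^\top\Sigma\Delta=0$ and $gS^\top\Sigma A=I(g,b)$. The matrix $I$ is the Fisher information for $\beta$ in one round of comparisons, after profiling out the discrimination. It is uniformly positive definite, since the rows $(i,N)$ show that $(\Delta,A)$ has full column rank.

Let $h(b,V)$ be the largest distance from a real number to the set
$$
\{j+\langle v,b\rangle: j\in\mathbb Z,\ v\in\mathbb Z^d,\ |v|_\infty\le V\}.
$$
The tuning constants are
$$
\lambda=\max\Big\{m^{-1/8},\Big(\frac{\log T}{m^{N/2}\log m}\Big)^{1/(N+2)}\Big\},
$$
$$
\rho=\lceil\lambda m\rceil,\quad m_0=\lceil\sqrt\lambda\, m\rceil,\quad V=\lceil\lambda\sqrt m\rceil,\quad B=\lambda V^d,\quad n=\lceil\lambda\rho B\rceil .
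$$
Put $\Omega=\{b\in[0,1]^d:h(b,V)\le1/B\}$, and let $\mathcal N$ be a maximal $T^{-1/2}$-separated subset of $\Omega$. The estimator has four steps.

**Pilots.** Let $g_k$ be the empirical logit of judge $k$'s first $m_0$ outcomes on the pair $(1,N)$, clipped to $\Gamma$. Let $\tilde\beta$ be the vector of judge 1's empirical logits on the pairs $(i,N)$, $1<i<N$, divided by that judge's logit on $(1,N)$. Here we use all $m$ outcomes, and clip the numerators to $[0,\gamma_+]$ and the denominator to $\Gamma$.

**Kernel.** For $(g,b)\in\Gamma\times\Omega$, let $X_e\sim\operatorname{Bin}(\rho,\sigma(g\Delta_e))$ be independent, and let $Z=X-\mathbb EX$. Let $\psi_{g,b}:\{0,\dots,\rho\}^M\to\mathbb R^d$ have the least supremum norm subject to
$$
\mathbb E[\psi(X)Z^\top]=S^\top\Sigma,\qquad
\mathbb E[\psi(X)\langle\Delta,Z\rangle^j]=0\quad(0\le j\le n).\tag{1}
$$
This is a linear program, and we prove that it is feasible for large $m$ in the regime of Theorem 3.3.

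**Averaging.** Independently for each pair, sample $\rho$ of judge $k$'s last $m_1=m-m_0$ outcomes without replacement, and apply $\psi_{g_k,b}$ to the win counts. Let $U_k(b)$ be the average over all such samples, and put $\Psi(b)=K^{-1}\sum_kU_k(b)$.

**Update.** Let $\hat b$ minimize $|\Psi(b)|$ over the $b\in\mathcal N$ with $|b-\tilde\beta|\le m_0^{-1/2}$. Set
$$
\hat I=\frac1K\sum_kI(g_k,\hat b),\qquad \hat\beta=\hat b+\hat I^{-1}\Psi(\hat b).
$$
If there is no such $b$, the output is arbitrary.

### 3.3 Asymptotic Properties

Throughout, $N$ and $\Gamma$ are fixed. Let $\bar I=K^{-1}\sum_kI(\gamma_k,\beta)$.

**Theorem 3.3 (Efficiency above the threshold).** Suppose that $m\to\infty$ and $\log K=o(m^{N/2}\log m)$. Then the Lebesgue measure of $\Omega$ tends to one. Uniformly over $\beta\in\Omega$ and $\gamma\in\Gamma^K$,
$$
(Km\bar I)^{1/2}(\hat\beta-\beta)\xrightarrow{d}\mathrm N(0,\mathrm{Id}_d),\qquad \hat I-\bar I\xrightarrow{p}0 .
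$$

The covariance $(Km\bar I)^{-1}$ is the Cramér–Rao bound. It is also what Theorem 3.4 of Xu et al. gives for $\beta$ with a fixed panel and uniform sampling. For any $a\ne0$, the interval
$$
a^\top\hat\beta\ \pm\ z_{1-\varsigma/2}\sqrt{a^\top\hat I^{-1}a/(Km)}
$$
has asymptotic coverage $1-\varsigma$.

For the converse, fix $R>0$ and any sequence of possibly randomized estimators $\check\beta$. Define
$$
\varphi(\beta)=\inf_{\gamma\in\Gamma^K}\mathbb P_{\beta,\gamma}\big(\sqrt T\,|\check\beta-\beta|\le R\big).
$$

**Theorem 3.4 (Impossibility below the threshold).**

1. If $\log K/(m^{N/2}\log 2m)\to\infty$, then $\int_{[0,1]^d}\varphi(\beta)\,d\beta\to0$.
2. If $\log K/m\to\infty$, then $\inf_\beta\varphi(\beta)\to0$.

As $K\to\infty$, Theorem 3.3 applies when $m/m_*\to\infty$, and part 1 applies when $m/m_*\to0$. Part 2 shows that some exceptional set is unavoidable at every sub-logarithmic workload.

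Both parts also hold for adaptive designs that ask each judge about each pair at most $m$ times, since such a design can be simulated from our data. Comparison with Theorem 3.2 shows that the parametric rate is lost while the identified set is still far smaller than $T^{-1/2}$.

## 4 Conclusion and Discussion

For most score vectors, efficient judge-aware inference tolerates a panel of size $\exp\{o(m^{N/2}\log m)\}$, and this order is sharp. Equal workloads must therefore grow with the panel, but they may grow very slowly.

The results have several limits. They are asymptotic for fixed $N$, and they concern score ratios rather than the overall scale. The estimator establishes what is attainable; it is not a practical algorithm, and we report no experiments. The lower bound uses the cap on workloads, so it does not cover i.i.d. sampling of judges, under which a few judges receive unusually many comparisons.

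## A Proofs of Main Results

Positive constants $c,C$ may change between occurrences. They depend only on $N$ and $\Gamma$, except in Section A.1, where they may also depend on $\beta$, $G$ and $\epsilon$. We begin with a bound on the gap function.

**Lemma A.1.** For every integer $V\ge1$ and every $t>0$, the set $\{\beta\in[0,1]^d:h(\beta,V)>t\}$ has measure at most $1/(tV^d)$.

*Proof.* We may assume $t<1/2$. Let $f$ be the 1-periodic triangular bump with integral one, supported on $[-t,t]$ modulo 1. Its Fourier coefficients are nonnegative and sum to $1/t$.

Let $v$ be the difference of two independent uniform points of $\{1,\dots,V\}^d$. Then $F_q(\beta)=\mathbb Ee^{2\pi iq\langle v,\beta\rangle}\ge0$, and $\int F_q\,d\beta=V^{-d}$ for $q\neq0$. If $h(\beta,V)>t$, then for some $y$,
$$
0=\mathbb Ef(\langle v,\beta\rangle-y)\ge1-\sum_{q\ne0}\hat f(q)F_q(\beta).
$$
Markov's inequality gives the claim. ∎

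### A.1 Proof of Theorem 3.2

Let $f(y)=\int e^{\gamma y}\,\Phi(\gamma\Delta(\beta))^{-1}dG(\gamma)$, and define $\tilde f$ in the same way from $(\beta',G')$. Both functions are strictly increasing, and $1\le\Phi\le e^{Cm}$. The two laws agree exactly when
$$
f(\langle x,\Delta(\beta)\rangle)=\tilde f(\langle x,\Delta(\beta')\rangle)\quad\text{for all }x.\tag{A.1}
$$

*Rational scores.* Suppose $qs_i=p\in\mathbb Z$. Take one count vector with $q$ wins on $(i,N)$ and another with $p$ wins on $(1,N)$, all other entries being zero. They give the same left side in (A.1). Since $\tilde f$ is injective, $qs_i'=p$.

*Inner bound.* By Borel–Cantelli, almost every $\beta$ satisfies $\operatorname{dist}(\langle v,\beta\rangle,\mathbb Z)\ge c|v|^{-d-1}$ for all nonzero $v\in\mathbb Z^d$. Each map $b\mapsto\langle x,\Delta(b)\rangle$ is affine, with integer coefficients of size at most $Mm$. Let $y_1,\dots,y_J$ be the distinct maps, so that $m\le J\le Cm^{d+1}$. Their values at $\beta'$ are $cm^{-d-1}$-separated whenever $|\beta'-\beta|\le cm^{-d-2}$.

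Divide $\Gamma$ into $J$ equal intervals. We seek a function $a$, constant on each interval, such that
$$
\int_\Gamma e^{\gamma y_i(\beta')}a(\gamma)\,d\gamma=f(y_i(\beta))-f(y_i(\beta')),\qquad 1\le i\le J.
$$
Up to row factors of size at least $e^{-Cm}$, this is a Vandermonde system with nodes $e^{|\Gamma|y_i(\beta')/J}$. The nodes are bounded and $cm^{-2d-2}$-separated. By Lagrange's formula, the entries of the Vandermonde inverse are at most $(Cm^{2d+2})^J$ in modulus. Hence
$$
\|a\|_\infty\le\exp(Cm^{d+1}\log2m)\,|\beta'-\beta|.
$$
For $|\beta'-\beta|\le\exp(-C'm^{d+1}\log 2m)$, the measure
$$
dG'=\Phi(\gamma\Delta(\beta'))\big\{\Phi(\gamma\Delta(\beta))^{-1}dG+a\,d\gamma\big\}
$$
is therefore nonnegative, and it satisfies (A.1). Summing $P_{\beta',G'}=P_{\beta,G}$ over $x$ shows that $G'$ has mass one.

*Outer bound.* Fix $\epsilon\in(0,1)$. By Lemma A.1 and Borel–Cantelli along powers of two, almost every $\beta$ has $h(\beta,V)\le V^{-d+\epsilon}$ for all large $V$. In this paragraph and the next two, take $r=\lfloor m/2\rfloor$, $V=\lfloor r/(2d+3)\rfloor$ and $t=V^{-d+\epsilon}$. Suppose (A.1) holds with $\delta=\beta'-\beta\ne0$.

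For integers $j$ and $v_l$ of size at most $r$, set $x_{(1,N)}=r+j$, $x_{(1,l)}=r$ and $x_{(l,N)}=r+v_l$ for $1<l<N$. Set all other counts to zero. At $y=(d+1)r+j+\langle v,\beta\rangle$, equation (A.1) gives
$$
(f-\tilde f)(y)=\tilde f(y+\langle v,\delta\rangle)-\tilde f(y).
$$
This has the sign of $\langle v,\delta\rangle$ and modulus at least $e^{-Cm}|\langle v,\delta\rangle|$.

Choose $i$ with $|\delta_i|=|\delta|_\infty$, and take $v=\pm(d+1)Ve_i+v'$ with $|v'|_\infty\le V$. The sign of $\langle v,\delta\rangle$ is determined by the choice of $\pm$, and its modulus is at least $|\delta|_\infty$. For either sign, we can choose $v'$ and $|j|\le r$ to place $j+\langle v,\beta\rangle$ within $t$ of any point of $[0,V]$. Alternating the signs at spacing $3t$ gives $\nu=\lfloor V/(3t)\rfloor\ge cm^{d+1-\epsilon}$ zeros of $f-\tilde f$.

These zeros and the chosen points lie in an interval of length at most $m$. On it, the $\nu$th derivative of $f-\tilde f$ is at most $\gamma_+^\nu e^{Cm}$ in modulus. The interpolation remainder formula gives, for large $m$,
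$$
e^{-Cm}|\delta|_\infty\le e^{Cm}(\gamma_+m)^\nu/\nu!\le e^{Cm-\nu}.
$$
Since $d+1=N-1$, letting $\epsilon\downarrow0$ along a sequence completes the proof. ∎

### A.2 Proof of Theorem 3.3

The hypothesis gives $\lambda\to0$. By Lemma A.1, the complement of $\Omega$ has measure at most $B/V^d=\lambda$. The definitions also give
$$
V^2=o(\rho),\quad \rho=o(m_0),\quad m_0=o(m),\quad n=o(\rho B),\quad \frac n\rho\ge m^{1/8},\quad n\log m\ge\frac{\log T}\lambda .\tag{A.2}
$$
The last two follow from $n/\rho\ge\lambda^{d+2}m^{d/2}$ and $n\ge\lambda^{N+1}m^{N/2}$. We take $m$ large throughout.

**Lemma A.2 (A weighted Bernstein inequality).** Let $W(y)=(1-y^2)^{20n}\mathbf 1\{|y|\le1/2\}$. If $Q$ is a polynomial of degree at most $n$ and $0<t\le1/(4n)$, then
$$
\int W(y)\int_{y-t}^{y+t}|Q'(u)|\,du\,dy\le Cnt\int W|Q| .
$$

*Proof.* Put $\alpha=20n$. Expanding $Q$ in Legendre polynomials on $[-1/4,1/4]$ gives
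$$
\sup_{[-1,1]}|Q|\le2(n+1)^28^n\int_{-1/4}^{1/4}|Q|\le64^n(16/15)^\alpha\int W|Q|.
$$
Split the following integral at $|y|=1/2$ and use $64(4/5)^{20}<1$. This yields
$$
\int_{-1}^1|Q|(1-y^2)^{\alpha-1}\le3\int W|Q|.
$$
A trigonometric polynomial $F$ of degree at most $D$ satisfies $\int_0^{2\pi}|F'|\le D\int_0^{2\pi}|F|$ (Zygmund, 1959, Ch. X). Apply this to $Q(y)(1-y^2)^\alpha$ with $y=\cos\theta$. By the product rule,
$$
\int_{-1}^1|Q'|(1-y^2)^\alpha\le(n+4\alpha)\int_{-1}^1|Q|(1-y^2)^{\alpha-1}\le Cn\int W|Q|.
$$
Finally, $W(y)\le C(1-u^2)^\alpha$ when $|y|\le 1/2$ and $|u-y|\le t$. Fubini's theorem gives the claim. ∎

The next lemma is the main step. It says that a polynomial in $\langle\Delta,Z\rangle$, the sufficient statistic for the discrimination, cannot reproduce the other directions of the data.

**Lemma A.3 (Separation).** Let $(g,b)\in\Gamma\times\Omega$, with $\Delta$ and $Z$ as in (1). For every $a\perp\Delta$ and every polynomial $Q$ of degree at most $n$,
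$$
\mathbb E\big|\langle a,Z\rangle-Q(\langle\Delta,Z\rangle)\big|\ge c\sqrt\rho\,|a| .
$$

*Proof.* Write $f(z)=|\langle a,z\rangle-Q(\langle\Delta,z\rangle)|$.

*(1) Rounding to the lattice.* Every $z\in\mathbb R^M$ has a point $y(z)\in\mathbb Z^M-\mathbb EX$ with
$$
|y(z)-z|\le CV,\qquad|\langle\Delta,y(z)-z\rangle|\le1/B .
$$
To find it, first round each coordinate. Then add $j$ to the coordinate $(1,N)$ and $v$ to the coordinates $(i,N)$, $1<i<N$. This changes the inner product with $\Delta$ by $j+\langle v,b\rangle$. Since $b\in\Omega$, a suitable choice exists with $|v|_\infty\le V$ and $|j|\le CV$.

Make this choice measurably on a unit cube, and extend it to commute with integer translations. Every fiber of $y(\cdot)$ then has volume one, so
$$
\mathbb Ef(Z)=\int f(y(z))\,\mathbb P(Z=y(z))\,dz.
$$

*(2) Reduction to one dimension.* The standard entropy bound for binomial coefficients, together with $\mathrm{KL}\le\chi^2$, gives
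$$
\mathbb P(\operatorname{Bin}(\rho,p)=j)\ge(2\rho)^{-1/2}\exp\Big\{-\frac{(j-\rho p)^2}{\rho p(1-p)}\Big\},\qquad0\le j\le\rho.
$$
Let $\ell=\sigma(-\gamma_+)\rho/4$. Write $z=x\Delta/|\Delta|^2+w$ with $w\perp\Delta$, and note that $1\le|\Delta|\le\sqrt M$. If $|x|\le\ell$ and $|w|\le\sqrt\rho$, then $y(z)$ lies in the support of $Z$. Let $\bar f(x)\ge0$ be the average of $f(y(z))$ over the ball $|w|\le\sqrt\rho$. Then
$$
\mathbb Ef(Z)\ge c\rho^{-1/2}\int_{-\ell}^{\ell}\bar f(x)e^{-C_1x^2/\rho}\,dx .\tag{A.3}
$$

Put $D(x)=\int_{x-1/B}^{x+1/B}|Q'|$. Step (1) gives
$$
f(y(z))\ge|\langle a,w\rangle-Q(x)|-CV|a|-D(x).
$$
By the symmetry $w\mapsto-w$, the average of the first term is at least $|Q(x)|$. It is also at least the average of $|\langle a,w\rangle|$. Since $V=o(\sqrt\rho)$,
$$
\bar f(x)\ge c\sqrt\rho\,|a|+\tfrac12|Q(x)|-D(x).\tag{A.4}
$$

*(3) Removing the oscillation.* Let $Y$ have density proportional to $W$. For any $x_0$, apply Lemma A.2 to $y\mapsto Q(x_0+\ell y)$ with $t=1/(B\ell)$. Since $nt\to0$,
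$$
\mathbb ED(x_0+\ell Y)\le\tfrac12\mathbb E|Q(x_0+\ell Y)|.
$$
Thus (A.4) gives $\mathbb E\bar f(x_0+\ell Y)\ge c\sqrt\rho\,|a|$.

Now take $x_0$ uniform on $[-\sqrt\rho,\sqrt\rho]$, independently of $Y$. We have $\mathbb P(|Y|\ge u)\le Ce^{-20nu^2}$. Hence $x_0+\ell Y$ lies in $[-\ell,\ell]$ and has density at most
$$
C\rho^{-1/2}\exp\{-20n(|x|-\sqrt\rho)_+^2/\ell^2\}\le C\rho^{-1/2}e^{-C_1x^2/\rho}.
$$
The last inequality uses $n\rho/\ell^2\to\infty$ and $(|x|-\sqrt\rho)_+^2\ge x^2/2-\rho$. Comparison with (A.3) proves the lemma. ∎

**Lemma A.4 (Properties of the kernel).** The program (1) is feasible, and $\|\psi_{g,b}\|_\infty\le C\rho^{-1/2}$. Let $F_{g,b}(\eta)$ be the mean of $\psi_{g,b}$ when the counts are independent $\operatorname{Bin}(\rho,\sigma(\eta_e))$. Then
$$
\nabla F_{g,b}(g\Delta(b))=S^\top\Sigma,\qquad
\sup_\eta\|\nabla^2F_{g,b}(\eta)\|\le C\sqrt\rho,\qquad
\sup_{\gamma\in\Gamma}|F_{g,b}(\gamma\Delta(b))|\le\frac1T .
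$$

*Proof.* Let $u$ be a row of $S^\top\Sigma$, so that $u\perp\Delta$. Consider the functional
$$
\langle a,Z\rangle-Q(\langle\Delta,Z\rangle)\mapsto\langle u,a\rangle\qquad(a\perp\Delta,\ \deg Q\le n).
$$
By Lemma A.3, it is well defined on a subspace of $L^1$ and has norm at most $C\rho^{-1/2}$. By Hahn–Banach, it is represented by a function with the same supremum bound. Doing this for each row gives a solution of (1). In the remaining direction $\Delta$, both sides of the first constraint vanish.

Differentiation in the exponential family shows that $\nabla F$ is the covariance of $\psi$ and $X$. Each component of $F$ has Hessian $\mathbb E_\eta[\psi_i\{(X-\mathbb E_\eta X)^{\otimes2}-\operatorname{Cov}_\eta X\}]$. This proves the two derivative claims.

For the last claim, put $\xi=(\gamma-g)\langle\Delta,Z\rangle$, so that $|\xi|\le C\rho$. Then $F(\gamma\Delta)=\mathbb E[\psi e^\xi]/\mathbb Ee^\xi$, and $\mathbb Ee^\xi\ge1$. By (1), the degree-$n$ Taylor polynomial of $e^\xi$ contributes nothing. The remainder is at most $|\xi|^{n+1}(1+e^\xi)/(n+1)!$. Therefore, by (A.2),
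$$
|F(\gamma\Delta)|\le C(C\rho/n)^{n+1}\le m^{-n/9}\le1/T. \qquad∎
$$

We now prove the theorem along an arbitrary sequence of parameters $\beta\in\Omega$ and $\gamma\in\Gamma^K$, which gives uniformity. Write $\eta_k=\gamma_k\Delta(\beta)$, and let $S_k,\Sigma_k,I_k$ be evaluated at $(\gamma_k,\beta)$. Clipped logits are Lipschitz in the empirical frequencies. Hence $\mathbb E(g_k-\gamma_k)^2\le C/m_0$ and $\tilde\beta-\beta=O_p(m^{-1/2})$.

*Conditional mean.* Put $\kappa_k(b)=\sqrt\rho\,(|g_k-\gamma_k|+|b-\beta|)$. By Lemma A.4,
$$
\nabla F_{g_k,b}=S_k^\top\Sigma_k+O(\kappa_k(b))
$$
on the segment from $\gamma_k\Delta(b)$ to $\eta_k$. Given $g_1,\dots,g_K$, the mean of $U_k(b)$ is therefore
$$
F_{g_k,b}(\eta_k)=I_k(\beta-b)+O\big(\kappa_k(b)|\beta-b|+T^{-1}\big).
$$
With probability tending to one, all candidates for $\hat b$ lie within $2m_0^{-1/2}$ of $\beta$, and one candidate $b^\circ$ lies within $T^{-1/2}$ of $\beta$. Let $\zeta(b)$ be $\Psi(b)$ minus its conditional mean. Since $\rho=o(m_0)$, uniformly over candidates,
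$$
\Psi(b)=\bar I(\beta-b)+o_p(1)|\beta-b|+O(T^{-1})+\zeta(b).\tag{A.5}
$$

*Rate.* Permute the last $m_1$ outcomes of each pair and cut them into blocks of length $\rho$. This represents $U_k(b)$ as an average, over permutations, of means of $\lfloor m_1/\rho\rfloor$ independent copies of the kernel. By Jensen's inequality and Hoeffding's lemma, each coordinate of $U_k(b)$ is conditionally sub-Gaussian with variance proxy $C/m$. Judges are independent, so
$$
\mathbb P(\sqrt T|\zeta(b)|>x)\le Ce^{-cx^2}.
$$
At most $Cj^d$ points of $\mathcal N$ lie within $j/\sqrt T$ of $\beta$, and $\sum_{j\ge1} j^de^{-cx^2j}\to0$ as $x\to\infty$. A union bound gives
$$
\max_{b\in\mathcal N}\frac{\sqrt T|\zeta(b)|}{(1+\sqrt T|b-\beta|)^{1/2}}=O_p(1).
$$
Let $t=\sqrt T|\hat b-\beta|$. From (A.5) and $|\Psi(\hat b)|\le|\Psi(b^\circ)|$ we obtain $(c-o_p(1))t\le O_p(1)\sqrt{1+t}$. Hence $t=O_p(1)$. It follows that $\hat I-\bar I=o_p(1)$ and
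$$
\hat\beta-\beta=\bar I^{-1}\zeta(\hat b)+o_p(T^{-1/2}).
$$

*Normality.* Fix $b\in\mathcal N$ with $|b-\beta|=O(T^{-1/2})$. Conditionally on $g_k$, expand the kernel in orthonormal products of standardized outcomes. Consider the terms that involve $j_e$ outcomes from each pair $e$. Averaging over samples multiplies their total variance by
$$
\prod_e\binom\rho{j_e}\Big/\binom{m_1}{j_e}\le(\rho/m_1)^{\sum_ej_e}.
$$
The terms of $U_k(b)$ of degree at least two thus have variance at most $C\rho/m^2$.

Let $\bar Y_k$ contain the win frequencies in judge $k$'s last $m_1$ rounds. The covariance of $U_k(b)$ with $m_1\bar Y_k$ is $\nabla F_{g_k,b}(\eta_k)$. The linear term of $U_k(b)$ is therefore $\nabla F_{g_k,b}(\eta_k)\Sigma_k^{-1}(\bar Y_k-\sigma(\eta_k))$. Consequently,
$$
\mathbb E\Big|\zeta(b)-\frac1K\sum_kS_k^\top(\bar Y_k-\sigma(\eta_k))\Big|^2\le\frac CT\Big(\frac\rho m+\max_k\mathbb E\kappa_k(b)^2\Big)=o(T^{-1}).
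$$
Only boundedly many points of $\mathcal N$ lie within a fixed multiple of $T^{-1/2}$ of $\beta$. The same approximation thus holds at $\hat b$, with error $o_p(T^{-1/2})$. The approximating sum is an average of $Km_1$ bounded, independent, centered vectors, and its covariance is $\bar I/(Km_1)$. Lyapunov's theorem and $m_1/m\to1$ complete the proof. ∎

### A.3 Proof of Theorem 3.4

**Lemma A.5 (Changing the judges imitates changing the scores).** Let $q\ge1$ be an integer, let $0<\delta_1\le\delta_2\le c/\sqrt m$, and put
$$
\Lambda=(mq+\log(1/\delta_1))\log2q .
$$
There is a distribution $G$ on $\Gamma$, depending only on $(m,q,\delta_1)$, with the following property. Suppose that $\beta\in[0,1]^d$ and $q\beta=p+\delta u$, where $p\in\mathbb Z^d$, $|u|=1$ and $\delta\in[\delta_1,\delta_2]$. Then for every $|\varepsilon|\le e^{-C\Lambda}$ there is a distribution $G'$ on $\Gamma$ with
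$$
\chi^2(P_{\beta+\varepsilon u,G}\,\|\,P_{\beta,G'})\le Cm^2\varepsilon^2\delta_2^2 .
$$

*Proof.* Write $\Delta=\Delta(\beta)$ and $\|f\|_P^2=\sum_x|f_x|^2/P_x$. Taking $C$ large ensures that $|\varepsilon|\le\delta_1$.

*(1) A complex discrimination.* For $\gamma\in\Gamma$, put $\eta=\gamma\Delta$ and $\phi(w)=L(\eta+wAu)$. For complex $|w|\le c$, direct summation gives
$$
\|\phi(w)\|^2_{L(\eta)}=\frac{\Phi(\eta+2\operatorname{Re}(w)Au)\,\Phi(\eta)}{|\Phi(\eta+wAu)|^2}\le e^{Cm|w|^2}.
$$
The inequality holds because the first-order terms of the logarithm cancel. Cauchy's estimate then gives
$$
\|\phi(w)-\phi(0)-w\phi'(0)\|_{L(\eta)}\le Cm|w|^2\qquad(|w|\le c/\sqrt m).
$$
The vectors $\phi(0)$ and $\phi'(0)$ are real. Moreover, $q\Delta-\delta Au$ is integral, and $L$ is $2\pi i$-periodic in each coordinate. Hence $\phi(2\pi i\delta)=L(z\Delta)$, where $z=\gamma+2\pi iq$. Using the estimate at $w=\gamma\varepsilon$ and at $w=2\pi i\delta$ yields
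$$
\Big\|L(\gamma\Delta(\beta+\varepsilon u))-L(\gamma\Delta)-\frac{\varepsilon\gamma}{2\pi\delta}\operatorname{Im}L(z\Delta)\Big\|_{L(\gamma\Delta)}\le Cm|\varepsilon|\delta_2 .\tag{A.6}
$$

*(2) Replacing it by real discriminations.* Let $r=\lceil C_2(mq+\log(1/\delta_1))\rceil$, with $C_2$ large. Let $G$ be uniform on $r+1$ equally spaced nodes $\gamma_-=t_0<\dots<t_r=\gamma_+$. Their Lagrange polynomials satisfy
$$
\sum_j|l_j(z)|\le(Cqr)^r\sum_j\frac1{j!(r-j)!}\le(Cq)^r .
$$
For real $|y|\le Mm$, the Hermite–Genocchi formula gives
$$
\Big|e^{zy}-\sum_jl_j(z)e^{t_jy}\Big|\le\frac{(Cqm)^{r+1}e^{Cm}}{(r+1)!}\le e^{Cm-r}.
$$
Also $|\Phi(z\Delta)|=|\Phi(\gamma\Delta+2\pi i\delta Au)|\ge1$, because $\delta$ is small. Take $y=\langle x,\Delta\rangle$. Then $L(z\Delta)$ is a linear combination of the $L(t_j\Delta)$, up to an entrywise error of $e^{Cm-r}$. The moduli of the coefficients sum to at most $e^{Cm}(Cq)^r$.

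Take imaginary parts, multiply by $\gamma/(2\pi\delta)$, and integrate against $G$. We obtain a real signed measure $\mu$ on the nodes, of total variation at most $e^{C\Lambda}$, such that
$$
\int\frac\gamma{2\pi\delta}\operatorname{Im}L(z\Delta)\,dG=P_{\beta,\mu}+E,\qquad\max_x|E_x|\le e^{Cm-r}/\delta_1 .
$$
The entries of $L(z\Delta)$ sum to one, so those of the left side sum to zero. There are at most $e^{Cm}$ entries, so $|\mu(\Gamma)|\le e^{Cm-r}/\delta_1$. Replacing $\mu$ by $\mu-\mu(\Gamma)G$, we may assume $\mu(\Gamma)=0$, with bounds of the same form. Every entry of $P_{\beta,G}$ is at least $e^{-Cm}$. For large $C_2$, this gives $\|E\|_{P_{\beta,G}}\le\delta_1$.

*(3) Conclusion.* Put $G'=G+\varepsilon\mu$. The bound on $\varepsilon$ makes this a probability measure with $G'\ge G/2$. By Cauchy–Schwarz, any family of vectors $f_\gamma$ satisfies
$$
\Big\|\int f_\gamma\,dG\Big\|^2_{P_{\beta,G}}\le\int\|f_\gamma\|^2_{L(\gamma\Delta)}\,dG .
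$$
Integrating (A.6) therefore gives $\|P_{\beta+\varepsilon u,G}-P_{\beta,G'}\|_{P_{\beta,G}}\le Cm|\varepsilon|\delta_2$. The claim follows from $P_{\beta,G'}\ge P_{\beta,G}/2$. ∎

We now prove the theorem. The function $\varphi$ is upper semicontinuous, and hence measurable. Fix an integer $J$, put $\tau=3R/\sqrt T$, and define the shells
$$
\mathcal S_{q,p}=\{\beta\in[0,1]^d:\delta_1\le|q\beta-p|\le\delta_2\}.
$$
In both parts we will choose parameters such that $m\delta_2^2\to0$ and $\Lambda=o(\log T)$, uniformly over the values of $q$ used.

Consider at most $J$ points $\beta_j\in\mathcal S_{q,p}$ on one ray from $p/q$, with mutual distances in $[\tau,J\tau]$. Apply Lemma A.5 at $\beta_j$, choosing $\varepsilon$ so that $\beta_j+\varepsilon u=\beta_1$. Squared total variation is at most Kullback–Leibler divergence, which is additive over judges and at most $\chi^2$. We obtain distributions $G_j$ with
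$$
\operatorname{TV}\big(P_{\beta_1,G}^{\otimes K},P_{\beta_j,G_j}^{\otimes K}\big)^2\le CKm^2J^2\tau^2\delta_2^2\le CJ^2R^2m\delta_2^2\to0 .
$$
The events $\{\sqrt T|\check\beta-\beta_j|\le R\}$ are disjoint, and the $j$th has probability at least $\varphi(\beta_j)$ under $P_{\beta_j,G_j}^{\otimes K}$. Eventually, for all such configurations,
$$
\sum_j\varphi(\beta_j)\le2 .\tag{A.7}
$$

*Part 1.* Let $H=\lceil\omega\sqrt m\rceil$, where $\omega\to\infty$ so slowly that $mH^d\log2H=o(\log K)$. This is possible because $1+d/2=N/2$. Take $\delta_1=H^{-2}$, $\delta_2=\sqrt d/H$ and $q\le H^d$. These choices meet both requirements above, and eventually $J\tau\le\delta_2/q$.

By Dirichlet's theorem, every $\beta\in[0,1]^d$ has $|q\beta-p|_\infty\le1/H$ for some $1\le q\le H^d$ and $p\in\{0,\dots,q\}^d$. The shells therefore cover the cube, apart from a set of measure at most
$$
C\sum_{q\le H^d}(q+1)^d(\delta_1/q)^d\le CH^{-d}.
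$$

Along a ray from $p/q$, inequality (A.7) bounds the integral of $\varphi\mathbf 1_{\mathcal S_{q,p}}$ over any interval of length $J\tau$ by $2\tau$. Its integral over the whole ray is thus at most $4\delta_2/(qJ)$. Polar coordinates give $\int_{\mathcal S_{q,p}}\varphi\le C(\delta_2/q)^d/J$. Summing over the shells,
$$
\int_{[0,1]^d}\varphi\le\frac{CH^d\delta_2^d}J+CH^{-d}\le\frac CJ+o(1).
$$
Since $J$ is arbitrary, part 1 follows.

*Part 2.* Take $q=1$, $p=0$, $\delta_1=1/\log K$ and $\delta_2=2/\log K$. Both requirements hold. Eventually the shell contains $J$ points at spacing $\tau$ on a coordinate axis, so (A.7) gives $\inf_\beta\varphi(\beta)\le2/J$. Again $J$ is arbitrary. ∎
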